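\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,indentfirst}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\DF}{R_{\mathrm{DF}}}
\newcommand{\CF}{R_{\mathrm{CF}}}
\newcommand{\PDF}{R_{\mathrm{PDF}}}
\newcommand{\Crel}{C_{\mathrm{rel}}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rev}{\mathrm{Rev}}

\title{The Asymptotic Joint Range of the Decode-Forward, Compress-Forward and Partial Decode-Forward Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shiu refuted a proposed capacity formula for the relay channel by showing that partial decode-forward can exceed both decode-forward and a relaxed compress-forward rate that allows dependent inputs. We determine how far this comparison can be pushed. We find the exact set of limit points of the three rates, normalized by $\log|\mathcal X_s|$, as the source alphabet $\mathcal X_s$ grows and the other finite alphabets are unrestricted. The largest margin of partial decode-forward over the better of the other two rates is $\frac{1}{1+e}\log|\mathcal X_s|$, and its largest margin over compress-forward alone is $\frac1e\log|\mathcal X_s|$, both up to $O(\log\log|\mathcal X_s|)$. Both margins are attained on channels where partial decode-forward achieves capacity. For primitive relay channels, the results also hold for the classical compress-forward rate.
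\end{abstract}

\section{Introduction}

Three basic coding schemes for the relay channel go back to Cover and El Gamal \cite{cov79}. The relay may decode the message (decode-forward, DF), describe its observation (compress-forward, CF), or decode a part of the message (partial decode-forward, PDF). On the scalar Gaussian relay channel with independent noises, little depends on the choice, because CF is within half a bit of capacity \cite{cha10}. The loss from using oblivious relays, which do not know the source codebook \cite{san08}, is similarly bounded in Gaussian networks \cite{agu19}.

Ponniah \cite{pon26} recently proposed that the capacity of every discrete memoryless relay channel is the largest of the DF rate and two CF-type rates. Shiu \cite{shi26} disproved this with a noiseless link placed in parallel with two binary symmetric hops. He bounded both CF-type rates by one relaxed program, and bounded that program by a strong data-processing inequality (SDPI). On his channel, which has four source symbols, PDF achieves $1.188\ldots$ bits and the proposed formula is at most $1.047\ldots$ bits.

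This leaves the size of the phenomenon undetermined. Taking $k$ parallel copies of the example gives a gap of only $o(k)$, since one letter of the product channel can hold a codeword and the ``compression'' can then be a decoder. The same obstacle separates our question from the worst-case quantization problem of Bhatt, Nazer, Ordentlich and Polyanskiy \cite{bha21}. They show that a quantizer with a given number of levels may retain an arbitrarily small fraction of the mutual information, but their input distribution is fixed. Here the source may choose any input distribution, including one supported on a code.

In this paper, we determine all first-order relations among the three rates on the scale of $\log|\mathcal X_s|$. The extremal channels keep the parallel architecture of \cite{shi26}, but the relay receives a random list containing the input, with a widely varying list size. On such a channel, essentially the best that CF can do is to use $e^z$ input symbols and decode whenever the list is informative enough. This earns $z\Pr(T>z)$, where $T$ is the information in the list, whereas block decoding earns $\E T$. These are the revenue and the total surplus of a seller who posts the price $z$ to a buyer with value $T$. We borrow two distributions from that problem: the equal-revenue law for $T$, and the random price with density proportional to $1/z$ that gives the minimax regret $1/e$ of Bergemann and Schlag \cite{ber08}. Our work is to show that no compression does substantially better on list channels, and that a random price yields a good CF scheme on every relay channel.

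Section \ref{sec:main} gives the definitions and results. Section \ref{sec:examples} constructs the channels, Section \ref{sec:converse} proves the matching inequality, and Section \ref{sec:remarks} discusses their scope.

\subsection*{Notation}
All alphabets are finite and information is measured in nats. We write $\ell=\ln|\mathcal X_s|$ and $z^\pm=\max\{\pm z,0\}$. The symbol $\bot$ is an erasure, distinct from all other symbols. Constants in $O(\cdot)$ are absolute.

\section{Relay Channel and Main Result}\label{sec:main}

A discrete memoryless relay channel $p(y_r,y_d|x_s,x_r)$ has source input $X_s$, relay input $X_r$, relay observation $Y_r$ and destination observation $Y_d$. Its capacity $C$ is defined with strictly causal relaying \cite{el11}. We call the channel \emph{primitive} if $Y_d=(Y,X_r)$ and the law of $(Y_r,Y)$ given the inputs depends only on $X_s$. A primitive channel with constant $Y$ is a \emph{two-hop line}.

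The DF and PDF rates are
\begin{align*}
\DF&=\max_{p(x_s,x_r)}\min\{I(X_s;Y_r|X_r),\ I(X_s,X_r;Y_d)\},\\
\PDF&=\sup_{p(u,x_s,x_r)}\min\{I(U;Y_r|X_r)+I(X_s;Y_d|U,X_r),\ I(X_s,X_r;Y_d)\}.
\end{align*}
We use the standard bounds \cite{cov79,el11}
\begin{equation}\label{eq:standard}
\DF\le\PDF\le C\le\max_{p(x_s,x_r)}I(X_s;Y_r,Y_d|X_r).
\end{equation}
For compress-forward, we set
\begin{equation}\label{eq:cf}
\CF=\sup\{I(X_s;\hat Y,Y_d|X_r):\ I(\hat Y;Y_r|X_r,Y_d)\le I(X_r;Y_d)\},
\end{equation}
where the supremum is over $p(x_s,x_r)$ and $p(\hat y|y_r,x_r)$, with any finite alphabet for $\hat Y$. Restricting \eqref{eq:cf} to independent inputs gives the \emph{classical} CF rate. We do not assert that \eqref{eq:cf} is achievable with dependent inputs.

Adding $I(\hat Y;Y_d|X_r)$ to both sides turns the constraint into $I(\hat Y;Y_r|X_r)\le I(\hat Y,X_r;Y_d)$. Thus \eqref{eq:cf} is the relaxed program of \cite{shi26}. As observed there, the expression $C_{\mathrm{prop}}$ of \cite{pon26} satisfies
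\[
C_{\mathrm{prop}}\le\Crel:=\max\{\DF,\CF\}.
\]
Our lower bounds on gaps therefore apply to $C_{\mathrm{prop}}$ as well. Our upper bounds concern $\Crel$.

For $0\le x\le y$, define
\begin{equation}\label{eq:phi}
\Phi(x,y)=x\Bigl(1+\ln\frac yx\Bigr)=\inf_{0<\theta<1}\Bigl\{\theta y+x\ln\frac1\theta\Bigr\},\qquad\Phi(0,y)=0.
\end{equation}
Let $\mathcal K$ be the set of $(d,f,r)\in[0,1]^3$ for which $g=r-d$ satisfies
\[
0\le g\le f\qquad\text{and}\qquad d\le\Phi(f-g,\,1-g).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following hold for every integer $q\ge8$, with $\ell=\ln q$.
\begin{enumerate}[label=(\alph*)]
\item For every $(d,f,r)\in\mathcal K$, there is a primitive relay channel with $|\mathcal X_s|=q$ whose rates $\DF,\CF,\PDF$ are within $c\ln\ell$ of $d\ell,f\ell,r\ell$, respectively. If $f\le r$, it has $C=\PDF$. If $f\le r=d$, it is a two-hop line.
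\item For every relay channel with $|\mathcal X_s|=q$, the difference $G=\PDF-\DF$ satisfies $0\le G\le\CF$. Moreover, for all $\theta\in(0,1)$, with $\mu=\ln(1/\theta)$,
\begin{equation}\label{eq:main}
\DF\le\theta(\ell-G)+\mu(\CF-G)+c(1+\mu)\ln\ell.
\end{equation}
\end{enumerate}
Consequently, $\mathcal K$ is exactly the set of limit points of $(\DF,\CF,\PDF)/\ell$ along sequences of channels with $|\mathcal X_s|\to\infty$. Within the class of primitive channels, all these statements also hold for the classical CF rate.
\end{theorem}

The assertion about limit points follows from (a), (b) and \eqref{eq:phi}, since each rate is at most $\ell$. The theorem gives the following sharp comparisons.

\begin{corollary}\label{cor}
Consider relay channels with a given source alphabet of size at least $8$.
\begin{enumerate}[label=(\roman*)]
\item The supremum of $\PDF-\Crel$ is $\ell/(1+e)+O(\ln\ell)$.
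\item The supremum of $\PDF-\CF$ is $\ell/e+O(\ln\ell)$, and this remains true over two-hop lines.
\item Every channel has $\PDF\le2\Crel$. For every $\varepsilon>0$ and all large $\ell$, there are channels with $\PDF\ge(2-\varepsilon)\Crel$ whose rates grow linearly in $\ell$.
\item Every channel has $\PDF\le(\CF+O(\ln\ell))\ln\ell$. There are two-hop lines with $\CF\sim(\ln\ell)^2$ and $\PDF\sim(\ln\ell)^3$ as $\ell\to\infty$.
\end{enumerate}
In each item, the examples can be chosen to have $C=\PDF$.
\end{corollary}

\begin{proof}
With $\theta=1/e$, inequality \eqref{eq:main} reads $\PDF-\CF\le(\ell-G)/e+2c\ln\ell$. This gives the upper bound in (ii). It also gives the one in (i), because $\PDF-\Crel=\min\{G,\PDF-\CF\}$ and $\min\{G,(\ell-G)/e\}\le\ell/(1+e)$. The upper bound in (iii) follows from $G\le\CF$. For (iv), take $\theta=1/\ell$, add $G$ to both sides of \eqref{eq:main}, and use $1-\theta-\mu\le0$.

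For the examples, apply Theorem \ref{thm:main}(a). For every $\theta\in(0,1)$, the region $\mathcal K$ contains the point
\[
d=f=\frac{\theta(1+\mu)}{1+\theta\mu},\qquad r=\frac{\theta(1+2\mu)}{1+\theta\mu},
\]
since here $f-g=\theta(1-g)$ and $d=(f-g)(1+\mu)$. Taking $\theta=1/e$ gives $(2,2,3)/(1+e)$ and proves (i). Taking $\theta$ small proves (iii). Finally, use $d=r=\Phi(f,1)$, with $f=1/e$ for (ii) and $f=(\ln\ell)^2/\ell$ for (iv).
\end{proof}

\section{Extremal Channels and Proofs}\label{sec:examples}

Both halves of the theorem use a standard decomposition into nearly uniform distributions. Call a pmf \emph{flat} if its largest value is at most $e/n$, where $n$ is the size of its support.

\begin{lemma}\label{lem:flat}
Let $A$ take at most $N$ values, and let $K=\lfloor\ln(1/p(A))\rfloor$. Then the law of $A$ given each value of $K$ is flat, and $H(K)\le1+\ln(1+\ln N)$.
\end{lemma}

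\begin{proof}
Symbols with the same value of $K$ have probabilities within a factor $e$ of each other. Also $\E K\le\ln N$. By comparison with the geometric law, a nonnegative integer random variable with mean $m$ has entropy at most $1+\ln(1+m)$.
\end{proof}

\subsection{The List Channel}

Fix $N\ge1$ and a random variable $T$ taking finitely many nonnegative values. The \emph{list channel} $W$ has input $A\in\{1,\dots,N\}$ and output $Y_r=(T,\mathcal L)$. Here $T$ is independent of $A$. The set $\mathcal L\subseteq\{1,\dots,N\}$ contains $A$, and contains each other symbol independently with probability $e^{-T}$. Put
\[
\Rev(T)=\sup_{z\ge0}z\Pr(T>z).
\]
The next lemma takes the place of the SDPI in \cite{shi26}. Beyond $\Rev(T)$, the useful information in a description grows at most logarithmically with its rate.

\begin{lemma}\label{lem:list}
For every input distribution of $W$ and every Markov chain $A\to Y_r\to\hat Y$,
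\[
I(A;\hat Y)\le\Rev(T)+3+2\ln\bigl(1+2\ln N+2I(Y_r;\hat Y)\bigr).
\]
\end{lemma}

\begin{proof}
First suppose that $T=t$ is constant and $\max_ap(a)\le\eta e^{-t}$. We claim that
\begin{equation}\label{eq:spread}
I(A;\hat Y)\le\eta\bigl(1+2\ln N+2I(\mathcal L;\hat Y)\bigr).
\end{equation}
Let $\xi_a=\one\{a\in\mathcal L\}$, and let $Q$ be the law under which the $\xi_a$ are independent $\mathrm{Bern}(e^{-t})$ variables. Given $A=a$, the list has law $Q(\cdot\,|\,\xi_a=1)$. Its marginal law $P$ therefore has density
\[
\Lambda=e^t\sum_ap(a)\xi_a
\]
with respect to $Q$. Under $Q$, this density has mean $1$ and variance at most $e^t\sum_ap(a)^2\le\eta$. For the event $\mathcal G=\{\Lambda\ge1/2\}$, Chebyshev's inequality gives $P(\mathcal G^c)\le\frac12Q(\mathcal G^c)\le2\eta$. Let $Y'=\hat Y$ on $\mathcal G$ and $Y'=\bot$ otherwise. Then
\[
I(A;\hat Y)\le I(A;Y')+I(A;\hat Y|Y')\le I(A;Y')+2\eta\ln N.
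\]
Extend $Q$ to $Y'$ using the same kernel from $\mathcal L$ to $Y'$. We have
\[
I(A;Y')\le\sum_ap(a)D(Q_{Y'|\xi_a=1}\|Q_{Y'})\le\eta\sum_aI_Q(\xi_a;Y')\le\eta I_Q(\mathcal L;Y').
\]
The second step uses $p(a)\le\eta\,Q(\xi_a=1)$, and the third uses the independence of the $\xi_a$. Finally, bound $I_Q$ using the reference law $\frac12P_{\hat Y}+\frac12\delta_\bot$. Since $Q\le2P$ on $\mathcal G$,
\[
I_Q(\mathcal L;Y')\le\ln2+\E_Q\bigl[\one_{\mathcal G}\,D(P_{\hat Y|\mathcal L}\|P_{\hat Y})\bigr]\le\ln2+2I(\mathcal L;\hat Y).
\]
The last three displays prove \eqref{eq:spread}.

In the general case, take $K$ from Lemma \ref{lem:flat}, and let $n_k$ be the support size of $A$ given $K=k$. Since $T$ is independent of $A$,
\[
I(A;\hat Y)\le H(K)+I(A;\hat Y|K,T).
\]
Set $\tau=1+\ln(1+2\ln N+2I(Y_r;\hat Y))$. For a pair $(k,t)$ with $t\le\ln n_k-\tau$, inequality \eqref{eq:spread} applies conditionally with $\eta=e^{1-\tau}$. Since
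\[
I(\mathcal L;\hat Y|K,T)\le I(Y_r,K;\hat Y)=I(Y_r;\hat Y),
\]
these pairs contribute at most $1$ to $I(A;\hat Y|K,T)$. The remaining pairs contribute at most
\[
\sum_k\Pr(K=k)\,(\ln n_k)\Pr(T>\ln n_k-\tau)\le\Rev(T)+\tau.
\]
Adding the bound on $H(K)$ completes the proof.
\end{proof}

\subsection{The Relay Channel and Its Capacity}\label{sec:capacity}

We now prove Theorem \ref{thm:main}(a). It suffices to use at most $q$ source symbols, since duplicating a symbol changes none of the rates. Fix $(d,f,r)\in\mathcal K$, and suppose first that $f\le r$.

Put $g=r-d$ and $\sigma=f-g$. Then $\Phi(\sigma,\sigma)=\sigma\le d\le\Phi(\sigma,1-g)$, so there is a $\lambda\in[\sigma,1-g]$ with $\Phi(\sigma,\lambda)=d$. With $\Omega$ uniform on $(0,1)$, define
\[
T_0=\min\{\sigma\ell/\Omega,\ \lambda\ell\},\qquad T=\lfloor T_0\rfloor,\qquad N=\lfloor e^{\lambda\ell}\rfloor.
\]
For $0<z<\lambda\ell$ we have $\Pr(T_0>z)=\min\{1,\sigma\ell/z\}$, and hence $\E T_0=d\ell$. It follows that
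\begin{equation}\label{eq:T}
d\ell-1\le\E T\le d\ell,\qquad\Rev(T)\le\sigma\ell,\qquad\sigma\ell-1\le T\le\lambda\ell.
\end{equation}
Let $W$ be the list channel with these parameters. The relay channel is
\[
X_s=(A,B),\qquad Y_r\sim W(\cdot|A),\qquad Y_d=(B,X_r),
\]
with $|\mathcal B|=\lfloor e^{g\ell}\rfloor$ and $|\mathcal X_r|=q+1$. It has $N|\mathcal B|\le q$ source symbols, and it is a two-hop line if $g=0$.

Let $C_W$ be the capacity of $W$. Given $T=t$, the law of the list under any input has divergence $t$ from the law $Q$ above. Thus $C_W\le\E T$. Under a uniform input the posterior is uniform on $\mathcal L$, so
\[
C_W\ge\ln N-\E\ln|\mathcal L|\ge-\E\ln(N^{-1}+e^{-T})\ge\E T-\ln3.
\]
Here we used Jensen's inequality given $T$, and then $N^{-1}\le2e^{-T}$. Hence $C_W=d\ell+O(1)$.

Clearly $\DF\le C_W$, and \eqref{eq:standard} gives $C\le C_W+\ln|\mathcal B|$. Take $A,B,X_r$ independent, with $A$ capacity-achieving and the other two uniform, and take $U=A$. Since $\ln|\mathcal X_r|\ge C_W$, this choice meets both upper bounds. Therefore
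\[
\DF=C_W=d\ell+O(1),\qquad C=\PDF=C_W+\ln|\mathcal B|=r\ell+O(1).
\]

\subsection{The Compress-Forward Rate}

As in \cite{shi26}, the objective in \eqref{eq:cf} equals $H(B|X_r)+I(A;\hat Y|B,X_r)$. The constraint implies $I(\hat Y;Y_r|B,X_r)\le\ln(q+1)$. Given each value of $(B,X_r)$, Lemma \ref{lem:list} applies to $A\to Y_r\to\hat Y$. Averaging with Jensen's inequality and using \eqref{eq:T}, we get
\[
\CF\le g\ell+\sigma\ell+3+2\ln\bigl(1+2\ell+2\ln(q+1)\bigr)=f\ell+O(\ln\ell).
\]

For the reverse bound, let $n=\max\{1,\lfloor e^{\sigma\ell}/\ell\rfloor\}\le N$. Take $A$ uniform on $\{1,\dots,n\}$ and $B,X_r$ uniform, all independent. If $\mathcal L\cap\{1,\dots,n\}$ has only one element, let $\hat Y$ be that element. Otherwise let $\hat Y=\bot$. This is an erasure channel from $A$ to $\hat Y$, with erasure probability at most $(n-1)e^{1-\sigma\ell}\le e/\ell$. The constraint holds because $H(\hat Y)\le\ln(q+1)$. Hence
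\[
\CF\ge\ln|\mathcal B|+(1-e/\ell)\ln n\ge f\ell-O(\ln\ell).
\]

\subsection{The Case $f>r$}

Let $X_s=(A,B,J)$, with alphabet sizes $\lfloor e^{d\ell}\rfloor$, $\lfloor e^{(r-d)\ell}\rfloor$ and $\lfloor e^{(f-r)\ell}\rfloor$. Regard $\mathcal J$ as a cyclic group, and let $\Theta$ be uniform noise on it. Set
\[
Y_r=(A,\Theta),\qquad Y_d=(B,J+\Theta,X_r),\qquad|\mathcal X_r|=q+1.
\]
For all inputs, $I(X_s;Y_r|X_r)\le\ln|\mathcal A|$ and $I(X_s;Y_d|X_r)\le\ln|\mathcal B|$. Thus $\DF$, $\PDF$ and $\CF$ are at most $\ln|\mathcal A|$, $\ln(|\mathcal A||\mathcal B|)$ and $\ln(|\mathcal A||\mathcal B||\mathcal J|)$, respectively. Independent uniform inputs, with $U=A$ and $\hat Y=Y_r$, attain all three bounds.

This proves Theorem \ref{thm:main}(a). Both lower bounds on $\CF$ used independent inputs, so (a) also holds for the classical CF rate.

\section{The Matching Inequality}\label{sec:converse}

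In this section we write $X=X_s$ and $S=X_r$. We begin with a form of the CF rate that is known for independent inputs \cite{el06}.

\begin{lemma}\label{lem:min}
For every $p(x,s)$ and $p(\hat y|y_r,s)$,
\[
\CF\ge\min\{I(X;\hat Y,Y_d|S),\ I(X,S;Y_d)-I(\hat Y;Y_r|X,S,Y_d)\}.
\]
\end{lemma}

\begin{proof}
Put $v=I(X;\hat Y|S,Y_d)$, $w=I(\hat Y;Y_r|X,S,Y_d)$ and $\kappa=I(S;Y_d)$. The objective in \eqref{eq:cf} is $I(X;Y_d|S)+v$, and the constraint is $v+w\le\kappa$. If it holds, we are done. Otherwise, independently keep $\hat Y$ with probability $\pi=\kappa/(v+w)$ and erase it with probability $1-\pi$. This multiplies $v$ and $w$ by $\pi$. The constraint now holds, and $\pi v=\kappa-\pi w\ge\kappa-w$.
\end{proof}

\subsection{Compression from a Random Price}

Fix $p(u,x,s)$. For $j\in\{r,d\}$, define the information densities
\[
\imath_j(u;y|s)=\ln\frac{p_{Y_j|U,S}(y|u,s)}{p_{Y_j|S}(y|s)},\qquad Z_j=\imath_j(U;Y_j|S),\qquad Z_0=\ln\frac{p(S|Y_d)}{p(S)}.
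\]
Each $Z\in\{Z_r,Z_d,Z_0\}$ satisfies $\E[e^{-Z}|S=s]\le1$. Hence
\begin{equation}\label{eq:tail}
\Pr(Z^->z\,|\,S=s)\le e^{-z}\qquad(z\ge0).
\end{equation}
Also put
\[
b(u,s)=I(X;Y_d|U=u,S=s),\qquad b=\E\,b(U,S),\qquad\kappa=I(S;Y_d).
\]

\begin{lemma}\label{lem:price}
Let $\rho\in[0,\ell]$ be a random variable that is conditionally independent of $(X,Y_r,Y_d)$ given $(U,S)$. Then
\[
\CF\ge b+\min\bigl\{\E[\rho\,\one\{Z_r>\rho\}],\ \kappa+\E\min\{\rho,Z_d\}\bigr\}-O(\ln\ell).
\]
\end{lemma}

\begin{proof}
We place a code with about $e^\rho$ words inside one channel letter, and use the threshold decoder of Feinstein and Shannon \cite{fei54,sha57} as the compression. The relay is not told $\rho$, so no time-sharing variable is needed.

\emph{Step 1: the random code.} Let $\tau=\lceil3\ln\ell\rceil$ and $\Gamma=\max\{\tau,\lfloor\rho\rfloor-\tau\}$. Then $\Gamma$ takes at most $\ell+1$ values, all in $[\tau,\ell+\tau]$. Considering $\rho\ge2\tau$ and $\rho<2\tau$ separately gives
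\begin{equation}\label{eq:round}
\begin{aligned}
\Gamma\,\one\{Z_r>\Gamma+\tau\}&\ge\rho\,\one\{Z_r>\rho\}-2\tau-1,\\
\min\{\Gamma,Z_d\}&\ge\min\{\rho,Z_d\}-\tau-1.
\end{aligned}
\end{equation}
For each $(s,\gamma)$ of positive probability, create indices $m=(\gamma,i)$ with $1\le i\le\lceil e^\gamma\rceil$, and write $\gamma(m)=\gamma$. Draw symbols $u(s,m)$ independently from $p(u|\gamma(m),s)$. Call this collection $\mathcal C$.

Given $\mathcal C$, draw $S\sim p(s)$, and then draw an index $M$ with law
\begin{equation}\label{eq:prior}
\nu(m|s)=\frac{p(\gamma(m)|s)}{\lceil e^{\gamma(m)}\rceil}\le e^{-\gamma(m)}\le\ell^{-3}.
\end{equation}
Set $\Gamma=\gamma(M)$ and $U=u(S,M)$, draw $X\sim p(x|U,S)$, and apply the channel. We write $\E_{\mathcal C}$, $I_{\mathcal C}$ and $H_{\mathcal C}$ for quantities under this law. The information densities are still computed from the original law. After averaging over $\mathcal C$, the tuple $(S,\Gamma,U,X,Y_r,Y_d)$ has its original law.

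\emph{Step 2: choosing the code.} Define
\begin{align*}
F_1&=\E_{\mathcal C}\bigl[b(U,S)+\Gamma\,\one\{Z_r>\Gamma+\tau\}\bigr],\\
F_2&=\E_{\mathcal C}\bigl[b(U,S)+\min\{\Gamma,Z_d\}+Z_0\bigr],\\
\Xi_j&=\E_{\mathcal C}\,\Sigma_j,\qquad\text{where }\Sigma_j=\sum_{m\ne M}e^{\imath_j(u(S,m);Y_j|S)-\gamma(m)}.
\end{align*}
Averaged over $\mathcal C$, and given $S=s$ and $M\ne m$, the symbol $u(s,m)$ is independent of $Y_j$. Moreover, $\Pr(M\ne m,Y_j=y|S=s)\le p_{Y_j|S}(y|s)$. So the term of index $m$ has conditional mean at most $e^{-\gamma(m)}$ given $S=s$. Summing over $m$ gives $\E\,\Xi_j\le2(\ell+1)$.

Let $\psi_i$ be the integrand in $F_i$. The variable $F_i$ is a sum of independent terms indexed by $(s,m)$, with weights $p(s)\nu(m|s)$. By \eqref{eq:prior} and Jensen's inequality,
\[
\operatorname{Var}F_i\le\ell^{-3}\sum_sp(s)^2\,\E[\psi_i^2|S=s].
\]
We have $b(u,s)\le\ell$, $\Gamma\le\ell+\tau$ and $Z_0\le\ln(1/p(S))$. Together with \eqref{eq:tail}, these give $\E[\psi_i^2|S=s]=O(\ell^2+\ln^2p(s))$. Since $x\ln^2x\le1$ on $(0,1]$, we obtain $\operatorname{Var}F_i=O(1)$, whatever the size of the relay alphabet.

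By the inequalities of Chebyshev and Markov, each of the four conditions
\[
F_i\ge\E F_i-O(1)\quad(i=1,2),\qquad\Xi_j\le10(\ell+1)\quad(j=r,d)
\]
fails with probability at most $1/5$. Fix a code that satisfies all four.

\emph{Step 3: the compression.} Say that $m$ \emph{passes} if $\imath_r(u(S,m);Y_r|S)>\gamma(m)+\tau$. Let $\hat Y$ be the index that passes if there is exactly one, and $\bot$ otherwise. This is a function of $(Y_r,S)$. Some $m\ne M$ passes with probability at most $e^{-\tau}\Xi_r=O(\ell^{-2})$, and there are $e^{O(\ell)}$ indices. Specifying first whether $\hat Y$ is $M$, $\bot$ or neither, we get $H_{\mathcal C}(\hat Y|M,S)\le\ln3+O(\ell^{-1})$. Since $M\to(X,S)\to(Y_r,Y_d,\hat Y)$ is a Markov chain,
\begin{equation}\label{eq:waste}
I_{\mathcal C}(\hat Y;Y_r|X,S,Y_d)\le H_{\mathcal C}(\hat Y|X,S)=H_{\mathcal C}(\hat Y|X,S,M)=O(1).
\end{equation}

\emph{Step 4: the two information terms.} Recall that $I(A;B)\ge\E\ln(h(A|B)/p(A))$ for every sub-probability kernel $h$. Apply this given $S$, with $h(m|\hat y,s)=\frac12\one\{m=\hat y\}+\frac12\nu(m|s)$. By \eqref{eq:prior} and Step 3,
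\[
I_{\mathcal C}(M;\hat Y|S)\ge\E_{\mathcal C}[\Gamma\,\one\{\hat Y=M\}]-\ln2\ge\E_{\mathcal C}[\Gamma\,\one\{Z_r>\Gamma+\tau\}]-O(1).
\]
Also $I_{\mathcal C}(X;Y_d|M,S)=\E_{\mathcal C}\,b(U,S)$. The Markov chain now gives
\begin{equation}\label{eq:first}
I_{\mathcal C}(X;\hat Y,Y_d|S)\ge I_{\mathcal C}(M;\hat Y|S)+I_{\mathcal C}(X;Y_d|M,S)\ge F_1-O(1).
\end{equation}
The same variational bound, with the original kernel $p(s|y_d)$, gives $I_{\mathcal C}(S;Y_d)\ge\E_{\mathcal C}Z_0$. Next, \eqref{eq:prior} implies
\[
\sum_m\nu(m|S)e^{\imath_d(u(S,m);Y_d|S)}\le e^{Z_d-\Gamma}+\Sigma_d\le e^{(Z_d-\Gamma)^+}(1+\Sigma_d).
\]
The quantity $I_{\mathcal C}(M;Y_d|S)$ equals $\E_{\mathcal C}Z_d$ minus the expected logarithm of the left side. By Jensen's inequality, it is at least $\E_{\mathcal C}\min\{\Gamma,Z_d\}-\ln(1+\Xi_d)$. Therefore
\begin{equation}\label{eq:second}
I_{\mathcal C}(X,S;Y_d)=I_{\mathcal C}(S;Y_d)+I_{\mathcal C}(M;Y_d|S)+I_{\mathcal C}(X;Y_d|M,S)\ge F_2-O(\ln\ell).
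\end{equation}
Lemma \ref{lem:min} and \eqref{eq:waste}--\eqref{eq:second} give $\CF\ge\min\{\E F_1,\E F_2\}-O(\ln\ell)$. The claim follows from \eqref{eq:round} and $\E Z_0=\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

For a distribution $p(u,x,s)$, put
\[
a_j=\E Z_j=I(U;Y_j|S),\qquad a=\min\{a_r,\ \kappa+a_d\}.
\]
Its PDF objective is $a+b$. Data processing gives $a\le\DF$. Taking $\hat Y$ constant gives $b\le I(X;Y_d|S)\le\CF$. Thus $0\le G\le\CF$. We also have
\begin{equation}\label{eq:budget}
a+b\le I(U;X|S)+H(X|U,S)\le\ell.
\end{equation}

Start from a distribution whose objective is at least $\PDF-1$. Replace $U$ by $(U,K)$, where $K=\lfloor\ln(1/p(X|U,S))\rfloor$. This does not decrease $a_r$, does not change $I(X,S;Y_d)$, and decreases $b$ by at most $H(K|U,S)$. By Lemma \ref{lem:flat}, we may therefore assume that every $p(\cdot|u,s)$ is flat and that
\begin{equation}\label{eq:near}
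a+b\ge\PDF-O(\ln\ell),\qquad\text{and hence}\qquad b\ge G-O(\ln\ell).
\end{equation}

Let $L=\ell-b(U,S)$, which lies in $[0,\ell]$ and has mean $\ell-b$. We first show that $Z_r$ and $Z_d$ are essentially bounded by $L$. Since $b(u,s)$ is at most the logarithm of the support size of $p(\cdot|u,s)$, flatness gives $e^{b(U,S)}\le e/p(X|U,S)$. Using $e^{Z_j}=p(U|Y_j,S)/p(U|S)$, we obtain
\[
\E\,e^{Z_j-L}\le e^{1-\ell}\,\E\,\frac{p(U|Y_j,S)}{p(U,X|S)}\le e^{1-\ell}\sum_sp(s)\sum_{x,y}p_{Y_j|X,S}(y|x,s)=e.
\]
By Jensen's inequality, $\E(Z_j-L)^+\le\ln(1+e)<2$. Hence
\begin{equation}\label{eq:clip}
\E\min\{Z_j,L\}\ge a_j-2\qquad(j=r,d).
\end{equation}

Now apply Lemma \ref{lem:price} with $\rho=LV$, where $V$ is independent of all other variables and has density $1/(\mu v)$ on $[\theta,1]$. Integrating over $V$ and using \eqref{eq:clip} gives
\[
\E[\rho\,\one\{Z_r>\rho\}]=\frac1\mu\,\E\bigl(\min\{Z_r,L\}-\theta L\bigr)^+\ge\frac{a-\theta(\ell-b)-2}{\mu}.
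\]
For the other term, note that $\min\{LV,z\}\ge V\min\{z,L\}-z^-$ for every real $z$. We have $\E V=(1-\theta)/\mu\le1$, and \eqref{eq:tail} gives $\E Z_d^-\le1$. By \eqref{eq:clip} and then \eqref{eq:budget},
\[
\kappa+\E\min\{\rho,Z_d\}\ge\frac{1-\theta}{\mu}(\kappa+a_d)-3\ge\frac{(1-\theta)a}{\mu}-3\ge\frac{a-\theta(\ell-b)}{\mu}-3.
\]
Lemma \ref{lem:price} therefore yields $a\le\theta(\ell-b)+\mu(\CF-b)+O((1+\mu)\ln\ell)$. Equivalently,
\[
a+b\le\theta\ell+\mu\CF-(\mu+\theta-1)b+O((1+\mu)\ln\ell).
\]
Since $0\le\mu+\theta-1\le\mu$, the bounds \eqref{eq:near} allow us to replace $a+b$ by $\PDF$ on the left and $b$ by $G$ on the right. Subtracting $G$ gives \eqref{eq:main}.

It remains to treat the classical CF rate on a primitive channel, where $Y_d=(Y,S)$. Replacing $U$ by $(U,S)$, and the relay input by a fresh uniform variable, decreases neither term of the PDF objective. So we may start with $S$ uniform and independent of $(U,X)$. Then $K$ and $\rho$ do not involve $S$. Run Steps 1--4 of Lemma \ref{lem:price} for the channel $p(y_r,y|x)$ with a constant relay input, and afterwards restore the independent uniform $S$. This leaves \eqref{eq:waste} and \eqref{eq:first} unchanged and adds $\kappa=\ln|\mathcal X_r|$ to \eqref{eq:second}. Lemma \ref{lem:min} does not alter the inputs. Every CF scheme used in the proof then has independent inputs, as required. \qed

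\section{Concluding Remarks}\label{sec:remarks}

The comparison in \cite{shi26} certifies a gap of about $0.07\log|\mathcal X_s|$ and a ratio of about $1.135$. For large source alphabets, its exact limits are a gap of about $0.269\log|\mathcal X_s|$ and a ratio of $2$. Both are approached with the same parallel architecture, although Theorem \ref{thm:main}(b) allows arbitrary interference and correlated noises.

On a two-hop line, PDF achieves capacity and the classical CF rate is the capacity with an oblivious relay \cite{san08}. Hence the worst-case price of obliviousness on such lines is $(1/e+o(1))\log|\mathcal X_s|$, even when the input distribution is optimized.

Two restrictions should be kept in mind. Theorem \ref{thm:main}(b) bounds $\PDF$, so it bounds capacity only on classes of channels where PDF is optimal. Also, our list channels have output alphabets exponentially large in their input alphabets. We do not know the joint range when $|\mathcal Y_r|$ is only polynomial in $|\mathcal X_s|$.

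\end{document}
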